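# On efficient semi-supervised learning from local constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the compatibility model of semi-supervised learning, unlabelled data rule out hypotheses. The number of labels needed is then governed by the number of surviving classifiers or, more sharply, by their metric entropy. In 2007 Blum and Balcan asked for which notions of compatibility such bounds can be met in polynomial time.

The question is answered here for compatibility defined by any finite set of local constraints on two classes, and on any number of classes when constraints may also restrict a point to a list of labels. If one-way functions exist, there are exactly three cases. When the constraints cannot express an AND gate, a polynomial-time rule meets the entropy bound, with the entropy measured at a radius smaller by a logarithmic factor. When they express AND but not NAND, the counting bound can be met, but no polynomial in that entropy can. When they express NAND, no polynomial in either quantity can.

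*Semi-supervised learning; Compatibility; Metric entropy; Constraint satisfaction.*

## 1 Introduction

The use of agreement constraints in place of labels goes back at least to Yarowsky (1995) and to the co-training of Blum and Mitchell (1998). Richer constraints, such as implications, mutual exclusions and general logical rules, have since become common; see Chang et al. (2007), Carlson et al. (2010) and Xu et al. (2018). In all of these methods, unlabelled data show that the labels of a few points must fit together in a prescribed way.

Balcan and Blum (2010) gave a general model for this situation, with two kinds of label bounds. The *counting bound* is proportional to the logarithm of the number of classifiers compatible with the data distribution. The *entropy bound*, which builds on Benedek and Itai (1991), replaces this number by the size of a cover at a radius proportional to the desired error. It can be far smaller. However, it is obtained by constructing the cover, and a rule that merely fits the data need not achieve it.

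As Blum and Balcan (2007) point out, most results in this model "deal with sample complexity rather than computational efficiency, or are only computationally efficient under strong assumptions on the underlying distribution". They ask for which classes and compatibility notions an efficient algorithm can meet the label bounds, even up to a polynomial. The published answers that we know of treat one problem at a time. Balcan and Blum (2010) handle a margin condition for disjunctions, and co-training of halfspaces with independent views. Balcan, Berlind, Ehrlich and Liang (2013) handle two-sided disjunctions under a restriction on the distribution, and Balcan, Blum and Mansour (2013) study constraints given by an ontology. Dughmi and Pour (2026) discuss the related statistical problem of competing with a learner that knows the marginal distribution.

We answer the general question for *local* compatibility, where each unlabelled example supplies a constraint from a fixed finite language. The answer depends on which Boolean gates the language can express on a pair of labels. With $n$ points and error $\varepsilon$, it is as follows.

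| The language expresses | Counting bound | Entropy bound at radius $\varepsilon/\mathrm{polylog}\,n$ |
|---|---|---|
| no AND gate | met | met, already at radius $\Omega(\varepsilon/\log n)$ |
| AND, but no NAND gate | met | not met, even up to a polynomial |
| a NAND gate | not met, even up to a polynomial | not met, even up to a polynomial |

The positive entries are unconditional and hold for every distribution. The negative entries assume only that one-way functions exist, and they apply to improper learners. We also show, under a worst-case complexity assumption, that the logarithm in the first row cannot in general be replaced by a constant.

The counting column follows quickly from known tools. These are the constraint satisfaction dichotomies of Schaefer (1978) and Bulatov (2011), and the use of pseudorandom generators by Decatur et al. (1999) and Servedio (2000). The entropy column is the main contribution. Its positive part rests on a statistical fact: in a class closed under suitable pointwise operations, *every* consistent rule meets the entropy bound. Its negative part shows that learning can be hard even when finding a compatible and consistent hypothesis is easy.

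Expressibility of Horn clauses, which is equivalent to that of AND, is a known dividing line for the complexity of constraint satisfaction within polynomial time (Larose and Tesson, 2009). Learnability dichotomies for constraint languages were proved by Dalmau (1999) and Chen and Valeriote (2019). In their setting the constraints are unknown and the examples are assignments. In ours the constraints are observed and one of their solutions is unknown.

Section 2 fixes the model and Section 3 recalls the statistical benchmark. Sections 4 and 5 present the algorithm and its label complexity. Section 6 gives the lower bounds and the classification. Examples follow in Section 7, and the hypotheses are examined in Section 8. Upper bounds are proved in Appendix A and lower bounds in Appendix B.

## 2 Notation and set-up

We write $\log$ for the logarithm in base 2. Let $A$ be a set of $q\ge2$ labels. A *language* $\Gamma$ is a finite set of relations on $A$. Both are fixed throughout.

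The points to be classified form a set $V=\{1,\dots,n\}$, with $n\geq 2$, and a *hypothesis* is any $h\in A^V$. A *constraint* is a tuple $C=(R;v_1,\dots,v_k)$ with $R\in\Gamma$ and $v_i\in V$, repetitions being allowed. It is satisfied by $h$ if $(h(v_1),\dots,h(v_k))\in R$.

An *unlabelled example* is a pair $(v,C)$ drawn from an unknown distribution $D$. A hypothesis is *compatible* with it if it satisfies $C$. The target $f\in A^V$ is compatible with probability one. A *labelled example* is an independent draw from $D$ accompanied by $f(v)$.

Let $\mu$ be the law of $v$ and put $d(h,h')=\mu\{h\ne h'\}$. The error of $h$ is $d(h,f)$. For $H\subset A^V$, let $N(H,\eta)$ be the least number of closed $d$-balls of radius $\eta$, with centres in $A^V$, that cover $H$. Define
$$
H_D(\tau)=\{h:\ \mathbb P_D(h\text{ violates }C)\le\tau\},\qquad K_D(\tau,\eta)=\log N(H_D(\tau),\eta).
$$
Thus $K_D(\tau,0)$ is the logarithm of the number of nearly compatible classifiers, where two classifiers are identified if they agree almost everywhere.

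**Definition 1.** The language $\Gamma$ is *efficiently learnable at resolution* $\rho(n,\varepsilon)$ if there is a randomized algorithm with the following property. For every $D$ and $f$, given $n$, parameters $\varepsilon,\delta,\tau\in(0,1)$ and a number $K\ge K_D(\tau,\rho(n,\varepsilon))$,

- it runs in time polynomial in $n$, $K$, $1/\varepsilon$, $1/\tau$ and $\log(1/\delta)$;
- it draws a number of labelled examples polynomial in $K$, $\log n$, $1/\varepsilon$ and $\log(1/\delta)$;
- with probability at least $1-\delta$ it returns some $h\in A^V$ of error at most $\varepsilon$.

Resolution $0$ corresponds to the counting bound. Learnability at one resolution implies learnability at every smaller one.

We say that $\Gamma$ *expresses* a relation if the relation can be defined from those of $\Gamma$ using conjunction, equality and existential quantifiers. For labels $a\ne b$, read $a$ as $1$ and $b$ as $0$, and define two subsets of $\{a,b\}^3$:
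$$
\mathrm{AND}_{ab}=\{(x,y,z):x=y\wedge z\},\qquad \mathrm{NAND}_{ab}=\{(x,y,z):x=\neg(y\wedge z)\}.
$$

An operation $t:A^k\to A$ *preserves* a set of tuples if applying it coordinatewise to any $k$ members gives a member. A *polymorphism* of $\Gamma$ is an operation that preserves all its relations. It then preserves the solution set of any list of constraints. We use the theorem of Geiger (1968) and Bodnarchuk et al. (1969): a nonempty relation is expressed by $\Gamma$ if and only if it is preserved by every polymorphism of $\Gamma$.

## 3 Theoretical label bound

If time is unlimited, the entropy bound holds for every language. The following is the bound of Balcan and Blum (2010), in our notation.

**Proposition 1.** *There is a rule that has error at most $\varepsilon$ with probability at least $1-\delta$, using polynomially many unlabelled examples and*
$$
O\!\left(\frac{K_D(\tau,\varepsilon/16)+\log(2/\delta)}{\varepsilon}\right)
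$$
*labelled examples.*

The rule searches the compatible hypotheses for a maximal well-separated subset. The question is when this search can be avoided.

## 4 Algorithm

The algorithm extends the observed labels one point at a time, keeping the constraints satisfiable.

**Initialization.** Draw $u$ unlabelled and $m$ labelled examples. Let $\Phi$ consist of the constraints of the unlabelled examples, together with the requirement $h(v)=f(v)$ for each labelled point $v$.

**Step $j$**, for $j=1,\dots,n$. Find a label $\alpha$ such that $\Phi$ has a solution with $h(j)=\alpha$, and add this requirement to $\Phi$.

**Output.** The unique solution of $\Phi$.

Consider the following assumptions.

- **H1.** $\Gamma$ contains every nonempty subset of $A$ as a unary relation.
- **H2.** For no $a\ne b$ does $\Gamma$ express $\mathrm{NAND}_{ab}$.

For two classes H1 entails no loss of generality, as shown in Section 8.

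**Proposition 2.** *Under H1 and H2 the algorithm can be implemented in polynomial time. If*
$$
u\ge\frac{n\ln q+\ln(2/\delta)}{\tau} \tag{1}
$$
*and $m\ge (K_D(\tau,0)+\ln(2/\delta))/\varepsilon$, its error is at most $\varepsilon$ with probability at least $1-\delta$.*

## 5 Label complexity of the algorithm

The entropy bound requires a stronger assumption.

- **H3.** For no $a\ne b$ does $\Gamma$ express $\mathrm{AND}_{ab}$.

Two NAND gates make an AND gate, so H3 implies H2. The main upper bound, Theorem 1, follows from two lemmas. The first turns H3 into a closure property.

**Lemma 1.** *Assume H1 and let $a\ne b$. Then $\Gamma$ fails to express $\mathrm{AND}_{ab}$ if and only if it has a polymorphism $t$ with*
$$
t(a,b,a,b)=t(a,b,b,a)=a,\qquad t(a,b,b,b)=b. \tag{2}
$$

The second lemma is purely statistical and makes no reference to constraints.

**Lemma 2.** *Let $f\in H\subset A^V$, and suppose that for every $a\ne b$ some operation satisfying (2) preserves $H$. Let $J\ge1$ be an integer with $2^J\ge\log(|H|+3)$, and put $\eta=\varepsilon/(400q^2J)$. If*
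$$
m\ge\frac{8q^2}{\varepsilon}\Big(2\log N(H,\eta)+\log\frac2\delta\Big), \tag{3}
$$
*then, with probability at least $1-\delta$ over $m$ independent points from $\mu$, every $h\in H$ that agrees with $f$ on these points has error at most $\varepsilon$.*

The proof is a tensor-power argument. Suppose that bad hypotheses often fit a sample of size $m$. Since the cover is small, many of them lie close to a single bad hypothesis. Operation (2) merges two of them into one that fits most of both samples on a fixed region, while remaining wrong on most of that region. Using the cover again after each merge makes the losses add up instead of doubling. After $J$ merges the sample is too large for any member of $H$ to overfit it.

**Theorem 1.** *Assume H1 and H3. Put $J=\lceil\log(n\log q+2)\rceil$ and $\eta=\varepsilon/(400q^2J)$. For every $D$, $f$ and $\tau$, if $u$ satisfies (1) and*
$$
m\ge\frac{8q^2}{\varepsilon}\Big(2K_D(\tau,\eta)+\log\frac4\delta\Big),
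$$
*then the algorithm of Section 4 runs in polynomial time and has error at most $\varepsilon$ with probability at least $1-\delta$.*

The algorithm never constructs a cover. The number of labels is nevertheless linear in the entropy and in $1/\varepsilon$, as in Proposition 1.

## 6 Lower bounds and the classification

To show that H2 and H3 are necessary we make one computational assumption.

- **H4.** One-way functions exist.

**Theorem 2.** *Assume H1 and H4.*

*(a) If H2 fails, then $\Gamma$ is not efficiently learnable at resolution $0$.*

*(b) If H3 fails, then there is no constant $c$ for which $\Gamma$ is efficiently learnable at resolution $\varepsilon/\log^c n$.*

*Both statements remain true if the learner is told $D$.*

In the construction for (b), the points are arranged in a long chain of layers. A sufficient number of positive labels in one layer propagates through that layer, unlocks a key, and determines all later layers. This keeps the entropy small. A small random sample, however, meets each layer at most once, and its labels look random.

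Proposition 2 and Theorems 1 and 2 together give the classification.

**Theorem 3.** *Under H1 and H4, exactly one of the following holds.*

1. *$\Gamma$ expresses no AND gate. It is efficiently learnable at resolution $c_q\,\varepsilon/\log n$, for a constant $c_q>0$.*
2. *$\Gamma$ expresses an AND gate but no NAND gate. It is efficiently learnable at resolution $0$, but not at any resolution $\varepsilon/\log^c n$.*
3. *$\Gamma$ expresses a NAND gate. It is not efficiently learnable at any resolution.*

In particular, if any efficient learner meets the entropy bound at resolution $\varepsilon/\mathrm{polylog}\,n$, then so does every rule that returns a compatible and consistent hypothesis.

Case 1 uses a smaller radius than Proposition 1. Some unbounded loss is unavoidable.

**Proposition 3.** *Let $\Gamma$ consist of all Boolean relations of arity at most two, a language satisfying H1 and H3. If $\Gamma$ is efficiently learnable at resolution $\varepsilon/r$ for some constant $r\geq1$, then every problem in NP has a randomized quasi-polynomial-time algorithm.*

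## 7 Examples

### 7.1 Some common constraints

In each example the unary relations are added to the language.

*Case 1.* With two classes, must-link, cannot-link, implication and mutual exclusion constraints may be mixed freely. The operation $t=\mathrm{maj}(x_1,x_3,x_4)$ preserves them and satisfies (2). Parity constraints are covered by $t=x_2\oplus x_3\oplus x_4$. With ordered classes $1,\dots,q$, the median of $x_1,x_3,x_4$ covers the constraints $h(v)\le h(v')$ and $|h(v)-h(v')|\le1$.

*Case 2.* The rule "if $y$ and $z$ are positive, so is $x$" expresses AND. It does not express NAND, because it is preserved by $\wedge$ and NAND is not. Thus passing from one premise to two destroys the entropy bound while keeping the counting bound.

*Case 3.* Consider the rule "$x$ has the majority label of three given points". Fixing one of the three gives AND or OR. The equations $x\wedge y=0$ and $x\vee y=1$ then give negation, and hence NAND.

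### 7.2 A layered expander

Take a graph of degree $\Delta=L^{O(1)}$ on $M$ vertices in which any two sets of at least $M/L$ vertices are joined by an edge. A power of a constant-degree expander will do. The $n=ML$ points are the pairs $(v,i)$ with $1\le i\le L$, and $\mu$ is uniform. Impose $h(v,i+1)\le h(v',i)$ whenever $v'$ equals or is adjacent to $v$. Take $\tau$ smaller than the probability of any one constraint.

A solution is described by a height function with values in $\{0,\dots,L\}$ that changes by at most one along each edge. Let $j$ be the least integer such that at least $M/L$ vertices have height at most $j$. All but $2M/L$ vertices have height $j$ or $j+1$. The $L+1$ constant heights therefore form a cover of radius $3/L$, although there are at least $2^M$ solutions.

Fix $\varepsilon$ and $\delta$, and let $L$ be a large multiple of $\log M$. The counting bound asks for $\Omega(n/\log n)$ labels, whereas Theorem 1 needs only $O(\log\log n)$.

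Now let $L$ be a small multiple of $\log M/\log\log M$, so that $(\Delta+1)^L\le\sqrt M$, and let $f\equiv1$. The least solution consistent with $m$ labels is positive on a set of mass at most $m(\Delta+1)^L/M$. Its error exceeds $1/2$ whenever $m<\sqrt M/2$. Hence the factor $J$ in Lemma 2 is optimal up to a factor $O(\log\log n)$.

## 8 Some remarks on the assumptions

**1) For two classes, H1 can be dropped.** Let $\Gamma$ be any Boolean language, and let $\Gamma^+$ be obtained by adding the unary relations. Then $\Gamma$ behaves as Theorem 3 prescribes for $\Gamma^+$. The upper bounds transfer directly.

For the lower bounds, suppose that $\Gamma^+$ expresses an AND gate. It then expresses $x\le y$, so every idempotent polymorphism of $\Gamma$ is monotone. (An operation is idempotent if $t(x,\dots,x)=x$.)

We claim that a polymorphism $t$ with $t(0,\dots,0)=t(1,\dots,1)$ is constant. By symmetry take the common value to be $0$. If $t$ is not constant, identifying variables gives a polymorphism $s$ with $s(0,0)=s(1,1)=0$ and $s(1,0)=1$. Then $s(x,s(y,z))$ is idempotent, equals $1$ at $(1,0,0)$ and equals $0$ at $(1,1,0)$, a contradiction. Every polymorphism is therefore idempotent, constant, or the negation of an idempotent polymorphism.

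For $R\in\Gamma^+$, let $R'$ be the closure of $\{(0,1)\}\times R$ under the polymorphisms of $\Gamma$. It is expressed by $\Gamma$. Each of its tuples belongs to $\{(0,1)\}\times R$, is the complement of such a tuple, or is constant. In the constructions of Appendix B, add two points $o,o'$ and replace each constraint $R(\mathbf v)$ by a definition of $R'(o,o',\mathbf v)$, merging points that are required to be equal. On the old points, the only new solutions are complements and constants. A cover of size $N$ becomes one of size at most $2N+2$, and the proofs are otherwise unchanged.

**2) The tolerance $\tau$.** Definition 1 allows the unlabelled sample, but not the labelled one, to grow with $1/\tau$. Our upper bounds hold for every $\tau$. Our lower bounds take $1/\tau$ polynomial in $n$, and they use auxiliary points of $\mu$-mass zero.

Tying $\tau$ to $\varepsilon$, as is often done for simplicity, would make the counting question trivial for local constraints. Let $k$ be the largest arity and $n_0$ the size of the support of $\mu$. Among the support points, take the $\lfloor\varepsilon n_0/k\rfloor$ that occur least often in $C$. The probability that any of them occurs is at most $\varepsilon$, so $f$ may be changed on them at will. Hence $n_0\le k(K_D(\varepsilon,0)+1)/\varepsilon$, and memorizing labels already meets a polynomial bound.

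## 9 Concluding remarks

For local compatibility, two gates decide which label bounds can be achieved efficiently. NAND is the only obstruction to the counting bound. AND is the only obstruction to the entropy bound, up to a logarithmic factor in the radius.

Three questions are not settled here. We have not determined which languages in Case 1 allow a constant factor in the radius; by Proposition 3, not all of them should. The classification does not cover three or more classes without H1. Nor does it cover constraints of unbounded arity, which occur in the specific problems listed by Blum and Balcan (2007).

## Appendix A

Let $H_u$ denote the solution set of the constraints in $u$ unlabelled examples. It contains $f$ and is preserved by the polymorphisms of $\Gamma$. A fixed hypothesis outside $H_D(\tau)$ belongs to $H_u$ with probability at most $e^{-\tau u}$. Therefore
$$
\mathbb P\big(H_u\not\subset H_D(\tau)\big)\le q^ne^{-\tau u}, \tag{4}
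$$
which is at most $\delta/2$ under (1).

*Proof of Proposition 1.* By (4) we may assume that $H_u\subset H_D(\tau)$. By Hoeffding's inequality and a union bound over $q^{2n}$ pairs, polynomially many unlabelled examples estimate all distances within $\varepsilon/16$, except with probability $\delta/4$.

Choose a maximal subset of $H_u$ whose estimated pairwise distances exceed $3\varepsilon/16$. Its true pairwise distances exceed $\varepsilon/8$, so it has at most $N(H_u,\varepsilon/16)$ members. By maximality, one member has error at most $\varepsilon/4$. By Chernoff's bounds, except with probability $\delta/4$, this member has empirical error below $\varepsilon/2$, and every member of error above $\varepsilon$ has empirical error above $\varepsilon/2$. Return a member of least empirical error. ∎

*Proof of Proposition 2.* We use two known results.

- (Post, 1941.) Consider a family of idempotent Boolean operations that contains the projections and is closed under composition. Either it consists of projections, or it contains one of $\wedge$, $\vee$, the majority of three, and $x\oplus y\oplus z$.
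- (Bulatov, 2011.) Assume H1. Suppose that on every two-element subset of $A$ some polymorphism restricts to one of these four operations. Then satisfiability of lists of $\Gamma$-constraints is decidable in polynomial time.

By H1, polymorphisms are idempotent and preserve each set $\{a,b\}$. If all of them restricted to projections on $\{a,b\}$, they would preserve $\mathrm{NAND}_{ab}$, and $\Gamma$ would express it. So H2 and Post's theorem give Bulatov's condition. The algorithm needs at most $nq$ satisfiability tests. Each step succeeds, because $\Phi$ is initially satisfied by $f$ and is kept satisfiable.

The output lies in $H_u$ and agrees with the labels. If $H_u\subset H_D(\tau)$, the probability that some member of error above $\varepsilon$ agrees with the labels is at most $2^{K_D(\tau,0)}e^{-\varepsilon m}\le\delta/2$. Conclude by (4). ∎

*Proof of Lemma 1.* Write $1$ for $a$ and $0$ for $b$, so that $\mathrm{AND}_{ab}=\{111,000,010,001\}$. An operation satisfying (2), applied to these four triples in this order, gives $011$. If such a polymorphism exists, $\mathrm{AND}_{ab}$ is therefore not expressed.

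Conversely, suppose that none exists, and let
$$
T=\big\{\big(t(1,0,0,0),\,t(1,0,1,0),\,t(1,0,0,1)\big):\ t\text{ a polymorphism of arity four}\big\}.
$$
Polymorphisms are closed under composition, so they preserve $T$, and $\Gamma$ expresses $T$. By H1, $T\subset\{0,1\}^3$. The projections show that $T\supset\mathrm{AND}_{ab}$, and by assumption $011\notin T$.

Also $100\notin T$. Indeed, if $t$ produced $100$, then $t(x_1,x_2,t(x_1,x_2,x_3,x_4),x_2)$ would produce $011$.

Exchanging the last two arguments of $t$ shows that $T$ is symmetric in its last two coordinates. Hence $T$ is either $\mathrm{AND}_{ab}$ or $\mathrm{AND}_{ab}\cup\{110,101\}$. In the second case $T(x,y,0)$ holds exactly when $x\le y$. The formula $T(x,y,z)\wedge T(x,y,0)\wedge T(x,z,0)$ then defines $\mathrm{AND}_{ab}$, the constant being available by H1. ∎

*Proof of Lemma 2.* Write $N=N(H,\eta)$, and partition $H$ into at most $N$ *cells* of diameter at most $2\eta$. Let $E\subset V^m$ be the set of samples on which some member of $H$ of error above $\varepsilon$ agrees with $f$. For $S\in E$, fix such a member $h_0(S)$. Suppose that $\mu^m(E)>\delta$. We shall contradict (3).

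*Step 1: a region on which hypotheses can be merged.* There is a set $E_0\subset E$ of probability at least $\delta/N$ on which $h_0$ takes its values in one cell. Fix one of these values, $g$. Since $d(f,g)>\varepsilon$, there are $a\ne b$ such that the set
$$
Q=\{v:f(v)=a,\ g(v)=b\}
$$
has mass $r>\varepsilon/q^2$. Let $t$ preserve $H$ and satisfy (2) for this pair. For $h,h'\in H$ define
$$
h\star h'=t(f,g,h,h')\in H,\qquad X(h)=\{v\in Q:h(v)\ne b\}.
$$
By (2),
$$
X(h\star h')\subset X(h)\cup X(h'), \tag{5}
$$
$$
v\in Q\ \text{ and }\ \{h(v),h'(v)\}=\{a,b\}\quad\Longrightarrow\quad(h\star h')(v)=a. \tag{6}
$$

*Step 2: doubling the sample.* We construct sets $E_j\subset V^{2^jm}$ and maps $h_j:E_j\to H$, each with its image in one cell. Given $E_j$ and $h_j$, put
$$
h_{j+1}(S,S')=h_j(S)\star h_j(S'),\qquad (S,S')\in E_j\times E_j.
$$
Among the preimages of the cells under this map, let $E_{j+1}$ be one of largest probability, and restrict $h_{j+1}$ to it.

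Let $\pi_j$ be the probability of $E_j$ under the product measure. Then $\pi_{j+1}\ge\pi_j^2/N$, that is, $\pi_{j+1}/N\ge(\pi_j/N)^2$. It follows that
$$
\pi_J\ge(\delta/N^2)^{2^J}. \tag{7}
$$

*Step 3: the sets $X(h)$ stay small.* Fix $g_j\in h_j(E_j)$ for each $j$, with $g_0=g$, so that $X(g_0)=\emptyset$. Every $h\in h_j(E_j)$ lies in the cell of $g_j$, and so
$$
\mu\big(X(h)\setminus X(g_j)\big)\le2\eta.
$$
Since $g_{j+1}$ is the $\star$-product of two such hypotheses, (5) gives $\mu(X(g_{j+1})\setminus X(g_j))\le4\eta$. Thus $\bigcup_{j\le J}X(g_j)$ has mass at most $4J\eta$. Consequently, for any $I\subset\{0,\dots,J\}$ and any choice of $h^{(j)}\in h_j(E_j)$ for $j\in I$,
$$
\mu\Big(\bigcup_{j\in I}X(h^{(j)})\Big)\le4J\eta+2(J+1)\eta\le8J\eta\le\frac r{48}. \tag{8}
$$

*Step 4: where the sample points lie.* Let $M=2^Jm$, and let $S=(v_1,\dots,v_M)$ have law $\mu^M$, with no conditioning. Divide the indices into consecutive blocks of length $2^jm$ at level $j$, so that the blocks form a binary tree.

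Fix an index $i$. For each $j<J$, consider the sibling of the level-$j$ block containing $i$. If the subsample $S'$ in this sibling belongs to $E_j$, attach the set $X(h_j(S'))$ to the sibling. Otherwise attach the empty set. Let $W_i^-$ be the union of the sets attached to those siblings that lie to the left of $i$, and let $W_i^+$ be the union for those that lie to its right.

By (8), both sets always have mass at most $r/48$. Moreover, $W_i^-$ depends only on $v_1,\dots,v_{i-1}$, and $W_i^+$ depends only on $v_{i+1},\dots,v_M$.

Suppose that $S\in E_J$, so that every subsample at level $j$ belongs to $E_j$. Let $v_i\in Q\setminus(W_i^-\cup W_i^+)$. The hypothesis of the level-0 block containing $i$ has value $f(v_i)=a$ at $v_i$. At each level, the hypothesis of the sibling has value $b$ there. By (6) and induction, $h_J(S)(v_i)=a$. Hence
$$
S\in E_J\ \text{ and }\ v_i\in Q\quad\Longrightarrow\quad v_i\in W_i^-\cup W_i^+\cup X(h_J(S)). \tag{9}
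$$

*Step 5: the event $E_J$ is too unlikely.* By (8) and (9), if $S\in E_J$ then at least one of the following occurs.

1. Fewer than $rM/2$ indices satisfy $v_i\in Q$.
2. At least $rM/8$ indices satisfy $v_i\in W_i^-$.
3. At least $rM/8$ indices satisfy $v_i\in W_i^+$.
4. For some $h\in H$ with $\mu(X(h))\le r/48$, at least $rM/8$ indices satisfy $v_i\in X(h)$.

By Chernoff's bound, the first event has probability at most $e^{-rM/8}$. A binomial variable with parameters $M$ and $r/48$ is at least $rM/8$ with probability at most $(e/6)^{rM/8}\le2^{-rM/8}$. The count in the second event is stochastically dominated by this variable, as one sees by revealing the points from left to right. Revealing them from right to left gives the same for the third event. For the fourth, take a union bound over $H$. Altogether,
$$
\pi_J\le(|H|+3)\,2^{-rM/8}.
$$
Compare this with (7), take logarithms and divide by $2^J$. The result is
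$$
\frac{rm}{8}\le2\log N+\log\frac1\delta+1.
$$
Since $r>\varepsilon/q^2$, this contradicts (3). ∎

*Proof of Theorem 1.* The running time follows from Proposition 2. By (4), with probability at least $1-\delta/2$ we have $H_u\subset H_D(\tau)$, and then $\log N(H_u,\eta)\le K_D(\tau,\eta)$. Condition on such an unlabelled sample. By Lemma 1, $H_u$ has the closure property required in Lemma 2. Also $\log(|H_u|+3)\le n\log q+2\le2^J$. Apply Lemma 2, with $\delta/2$, to the independent labelled sample. ∎

## Appendix B

By H4 and the theorem of Håstad et al. (1999), pseudorandom generators of any polynomial stretch exist. Such a generator is a polynomial-time map on seeds $\sigma\in\{0,1\}^\lambda$. No probabilistic polynomial-time test distinguishes its output on a uniform seed from a uniform string with non-negligible advantage.

Fix a pair $a,b$ on which the relevant gate is expressed, and write these labels as $1,0$. We describe systems of gates and constants on points restricted to $\{0,1\}$, as H1 permits. Each gate is then replaced by its definition in $\Gamma$, with fresh auxiliary points. Equalities in this definition can be removed by substitution, since neither gate forces two of its coordinates to be equal. The size grows by a constant factor, and the solutions on the original points are unchanged.

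Both parts of Theorem 2 use the following scheme. A *table system* is a list $\Phi$ of constraints, constructible in time polynomial in $\lambda$, with distinguished points $x_{w,\alpha}$. Here $w$ ranges over a set $W$ of *sites* and $\alpha$ over a set $F$ of at least two *values*. The system comes with a random table $\phi:W\to F$ such that the assignment
$$
x_{w,\alpha}=\mathbb 1\{\phi(w)=\alpha\}
$$
always extends to a solution, which serves as the target.

Under $D$, the point $v$ is a uniform distinguished point, and $C$ is an independent uniform member of $\Phi$. Put
$$
\tau=\frac1{2|\Phi|},\qquad\varepsilon=\frac1{10|F|},\qquad\delta=\frac1{10}.
$$
Then $H_D(\tau)$ is exactly the solution set of $\Phi$, and $D$ does not depend on $\phi$.

**Lemma 3.** *Let $m$ be polynomial in $\lambda$, and let $w_0,\dots,w_m$ be independent uniform sites. Suppose that, given these sites, every polynomial-time test has advantage $o(1)$ in distinguishing $\phi(w_0),\dots,\phi(w_m)$ from independent uniform values. Then no polynomial-time learner with $m$ labels achieves error $\varepsilon$ with probability $1-\delta$ for all targets and all large $\lambda$.*

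*Proof.* Suppose that one does. Given values $y_0,\dots,y_m$, run it, with its time bound enforced, on the following labelled examples. For $1\le i\le m$, draw $\alpha_i\in F$ and a constraint uniformly, and give $x_{w_i,\alpha_i}$ the label $\mathbb 1\{y_i=\alpha_i\}$. Unlabelled examples are drawn from $D$. From the output $h$, guess that $y_0$ is the first $\alpha$ with $h(x_{w_0,\alpha})=1$, guessing arbitrarily if there is none.

If $h$ has error at most $\varepsilon$, at most a tenth of the sites contain a misclassified point. So with the true values the guess is correct with probability at least $0.81$. With uniform values it is correct with probability $1/|F|\le1/2$. This contradicts the hypothesis. ∎

*Proof of Theorem 2.* Suppose that a learner as in Definition 1 exists. Both constructions have a length $L$, which we may take to be any fixed power of $\lambda$. In both, $n$ is polynomial in $\lambda$, $1/\varepsilon$ is polylogarithmic in $\lambda$, and $K=2\lambda$ is a valid input for large $\lambda$.

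For large $\lambda$, the learner therefore uses at most $m=\lambda^k$ labels, where $k$ does not depend on the choice of $L$. Take $L=\lambda^{2k+1}$. Then $m+1$ independent uniform elements of $\{1,\dots,L\}$ are distinct with probability $1-o(1)$.

**Part (a).** Let $W=\{1,\dots,L\}$ and $F=\{0,1\}$. Let $\phi$ be the output of a generator with $L$ output bits. Take for $\Phi$ a circuit of NAND gates that computes these bits and their negations from the seed.

In any solution the seed determines all distinguished points, so $K_D(\tau,0)\le\lambda$. The values at distinct sites are indistinguishable from independent uniform bits. Lemma 3 gives a contradiction.

**Part (b).** We may assume that $c\ge1$. Let $\ell$ be the least integer with $\ell^\ell>\lambda$, so that $\ell=O(\log\lambda/\log\log\lambda)$. Let $F$ be a field whose size $p$ is a power of two with
$$
\log^{c+3}\lambda\le p<2\log^{c+3}\lambda .
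$$
Then $p^\ell$ is polynomial in $\lambda$.

*The target.* Among the monomials in $\ell$ variables with all individual degrees below $\ell$, fix $\lambda$ nonconstant ones. For $\sigma\in\{0,1\}^\lambda$ and $\xi\in F$, let $P_{\sigma,\xi}$ be the polynomial with constant term $\xi$, with the bits of $\sigma$ as the coefficients of these monomials, and with no other terms.

Let $G:\{0,1\}^\lambda\to\{0,1\}^\lambda\times F$ be a pseudorandom generator. Starting from a uniform $\sigma_0$, put $(\sigma_i,\xi_i)=G(\sigma_{i-1})$. This is the usual chained generator; see, for instance, Bellare and Yee (2003). The sites and the table are
$$
W=\{1,\dots,L\}\times F^\ell,\qquad \phi(i,z)=P_{\sigma_i,\xi_i}(z).
$$
The sites with first coordinate $i$ form *layer* $i$.

Fix a Boolean circuit $\mathcal C$ of polynomial size that acts on tables $F^\ell\to F$ as follows. It interpolates the table on a fixed grid $I^\ell$ with $|I|=\ell$. It reads each of the $\lambda$ chosen coefficients as a bit, according to whether it is nonzero, obtaining a string $\sigma$. It outputs the table of $P_{G(\sigma)}$. In particular, $\mathcal C$ maps $\phi(i,\cdot)$ to $\phi(i+1,\cdot)$.

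*The constraints.* AND gates and constants can impose any Horn clause. A conjunction is computed by a sequence of gates. It can then be required to equal $0$, or to imply another point, since $y\to x$ is the equation $y=y\wedge x$. We impose three families of clauses.

- **(R1)** For each site $w$ and $\alpha\ne\alpha'$, the points $x_{w,\alpha}$ and $x_{w,\alpha'}$ are not both $1$.
- **(R2)** Let $z_1,\dots,z_\ell,z$ be distinct points of an axis-parallel line in $F^\ell$, and let $\alpha_1,\dots,\alpha_\ell\in F$. Let $\alpha$ be the value at $z$ of the polynomial of degree below $\ell$ on that line which takes the value $\alpha_j$ at each $z_j$. In every layer $i$, impose
$$
x_{(i,z_1),\alpha_1}\wedge\dots\wedge x_{(i,z_\ell),\alpha_\ell}\ \to\ x_{(i,z),\alpha}.
$$
- **(R3)** Between layers $i$ and $i+1$, place a copy of $\mathcal C$ with two points $y_{e,0},y_{e,1}$ for each wire $e$. The point $x_{(i,z),\alpha}$ implies the input points that spell $\alpha$ at position $z$. A gate $\gamma$ with inputs $e_1,e_2$ and output $e$ gives the clauses $y_{e_1,b_1}\wedge y_{e_2,b_2}\to y_{e,\gamma(b_1,b_2)}$ for all bits $b_1,b_2$. The output points that spell $\alpha$ at position $z$ together imply $x_{(i+1,z),\alpha}$.

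There are at most $\ell p^{3\ell}$ clauses (R2) per layer, so the system has polynomial size. The encoding of $\phi$ extends to a solution, by setting $y_{e,b}=1$ exactly when wire $e$ carries $b$.

*The entropy is small.* Fix any solution. Call a site *decided* if one of its points equals $1$. By (R1), that point is unique.

By (R2), an axis-parallel line that contains an undecided site contains at least $p-\ell+1$ of them. Applying this in each coordinate direction in turn, a layer with an undecided site has at least $(p-\ell+1)^\ell$ undecided sites. Thus each layer is either fully decided, or has a decided fraction of at most
$$
1-(1-\ell/p)^\ell\le\ell^2/p.
$$

Let $i$ be the first fully decided layer, or $i=L$ if there is none. If $i<L$, let $\sigma$ be the string that $\mathcal C$ reads from the table of layer $i$. By (R3) and (R1), layer $i+1$ encodes $P_{G(\sigma)}$. By induction, all later layers encode the chain continued from $\sigma$.

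Compare the solution with the hypothesis that is $0$ on layers $1,\dots,i$ and encodes this chain on the later layers. Their distance is at most
$$
\frac1p\Big(\frac{\ell^2}{p}+\frac1L\Big)\le\frac{20\,\varepsilon\,\ell^2}{p}\le\frac{20\,\varepsilon}{\log^{c+1}\lambda}\le\frac{\varepsilon}{\log^cn}
$$
for large $\lambda$, because $\log n=O(\log\lambda)$. The comparison hypothesis depends only on $(i,\sigma)$. Hence
$$
K_D(\tau,\varepsilon/\log^cn)\le\lambda+\log L\le2\lambda.
$$

*The labels look random.* Choose $z_1,\dots,z_L\in F^\ell$ independently and uniformly, and put
$$
y_i=\phi(i,z_i)=\xi_i+P_{\sigma_i,0}(z_i).
$$
We claim that, given the $z_i$, the sequence $(y_i)$ is indistinguishable from a uniform one.

In hybrid $j$, let $y_1,\dots,y_j$ and $\sigma_j$ be independent and uniform, and compute the remaining values from $\sigma_j$. Hybrid $0$ is the true sequence and hybrid $L$ is uniform. In hybrid $j-1$, replace $(\sigma_j,\xi_j)=G(\sigma_{j-1})$ by a uniform pair. Then $y_j$ is uniform and independent of $\sigma_j$ and of the earlier values, so the result is hybrid $j$. By choosing $j$ at random, a test with advantage $\zeta$ between hybrids $0$ and $L$ gives a test with advantage $\zeta/L$ against $G$. This proves the claim.

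With probability $1-o(1)$, $m+1$ uniform sites lie in distinct layers. The claim therefore gives the hypothesis of Lemma 3, and we have a contradiction. ∎

*Proof of Proposition 3.* We use the smooth, strong and canonical probabilistically checkable proofs of Paradise (2021), in the following form. There are constants $k\ge1$ and $\beta\in(0,1]$, and a polynomial-time map from a Boolean formula $\psi$ to a list of tests. Each test reads $k$ positions of a binary string, and the following hold.

- Every position is read equally often.
- If $\psi$ is unsatisfiable, every string fails at least a fraction $\beta$ of the tests.
- If $\psi$ has exactly one satisfying assignment, exactly one string $z^*$ passes all tests. A string at relative Hamming distance $x$ from $z^*$ fails at least a fraction $\beta x$ of them.

By Valiant and Vazirani (1986), NP reduces in randomized polynomial time to distinguishing these two kinds of formula. We show how the learner distinguishes them. The layered arrangement is in the spirit of the multilayered construction of Dinur et al. (2005).

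*The system.* Put $L=\lceil24k^2r/\beta^2\rceil$ and $\theta=1/L$, and choose an integer $s$ with $(1-\theta)^s\le\theta$. For $0\le i<L$, let the set $W_i$ of sites of layer $i$ consist of all $s^i$-tuples of tests. A value for such a site specifies the $ks^i$ bits that its tests read.

Create a point $x_{w,\alpha}$ for each site and value, and points $y_{j,0},y_{j,1}$ for each position $j$. Impose the following constraints, all of arity at most two.

- The points $y_{j,0}$ and $y_{j,1}$ are not both $1$.
- The point $x_{w,\alpha}$ implies $y_{j,b}$ whenever $\alpha$ gives position $j$ the bit $b$.
- For $i\ge1$, split $w\in W_i$ into $s$ consecutive sites of $W_{i-1}$. The point $x_{w,\alpha}$ implies the point of each part that corresponds to the restriction of $\alpha$.
- For $w\in W_0$, the point $x_{w,\alpha}$ is $0$ if $\alpha$ fails the test $w$.

Give each point $x_{w,\alpha}$ of layer $i$ the mass $\omega/|W_i|$, where $\omega=1/\sum_i2^{ks^i}$. Choose the law of the constraints, $\tau$ and $\delta$ as for a table system, and put $\varepsilon=L\omega\beta/(4k)$. This is a constant, and the system has polynomial size. If $\psi$ is uniquely satisfiable, the encoding of $z^*$ is a solution, and we take it as the target.

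*The entropy is bounded.* Suppose that $\psi$ is uniquely satisfiable, and fix a solution. Its $y$-points define a partial string, which we extend arbitrarily to a string $z$. Each decided site has exactly one value, namely the one read from $z$.

Let $p_i$ be the fraction of decided sites in layer $i$. All parts of a decided site are decided, so $p_i\le p_{i-1}^s$. Hence there is $j\in\{0,\dots,L\}$ such that $p_i\ge1-\theta$ for $i<j$ and $p_i\le\theta$ for $i>j$.

For $i<j$ we have $p_0^{s^i}\ge1-\theta$, so $1-p_0\le2\theta/s^i$. The string $z$ passes every decided test, so its distance from $z^*$ is at most $2\theta/(\beta s^i)$. The two strings therefore give different values to at most a fraction $2k\theta/\beta$ of the sites of layer $i$.

Compare the solution with the hypothesis that equals the target on the layers below $j$ and is $0$ elsewhere. Layer $j$ contributes at most $\omega$ to their distance, and each other layer contributes at most $\omega\theta(1+4k/\beta)$. The total is at most $6k\omega/\beta\le\varepsilon/r$. Thus $K_D(\tau,\varepsilon/r)\le\log(L+1)$.

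*The decision procedure.* With $K=\log(L+1)$ the learner uses $m=\mathrm{polylog}\,n$ labels. Draw its examples and run it, with its time bound enforced, on each of the $2^m$ possible label vectors.

For each output $h$ and each layer, form a string as follows. Every site takes the first value that $h$ marks with $1$, or an arbitrary value if there is none. It then votes on the $k$ positions read by its first test, and each position takes the majority of its votes. Accept if one of these strings fails less than a fraction $\beta$ of the tests.

An unsatisfiable formula is never accepted. For a uniquely satisfiable formula, with probability at least $9/10$ the run with the true labels has error at most $\varepsilon$. In some layer, at most a fraction $\varepsilon/(L\omega)=\beta/(4k)$ of the sites then contain a misclassified point. All positions receive equally many votes, so the resulting string is within distance $\beta/(2k)$ of $z^*$. It fails at most a fraction $\beta/2$ of the tests, and the formula is accepted. The procedure runs in quasi-polynomial time. ∎

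## References

Balcan, M.-F., Berlind, C., Ehrlich, S. and Liang, Y. (2013). Efficient semi-supervised and active learning of disjunctions. *ICML*, 633–641.

Balcan, M.-F. and Blum, A. (2010). A discriminative model for semi-supervised learning. *J. ACM* 57(3).

Balcan, M.-F., Blum, A. and Mansour, Y. (2013). Exploiting ontology structures and unlabeled data for learning. *ICML*.

Bellare, M. and Yee, B. (2003). Forward-security in private-key cryptography. *CT-RSA*.

Benedek, G. and Itai, A. (1991). Learnability with respect to fixed distributions. *Theoret. Comput. Sci.* 86.

Blum, A. and Balcan, M.-F. (2007). Open problems in efficient semi-supervised PAC learning. *COLT*.

Blum, A. and Mitchell, T. (1998). Combining labeled and unlabeled data with co-training. *COLT*.

Bodnarchuk, V., Kaluzhnin, L., Kotov, V. and Romov, B. (1969). Galois theory for Post algebras, I and II. *Cybernetics* 5.

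Bulatov, A. (2011). Complexity of conservative constraint satisfaction problems. *ACM Trans. Comput. Logic* 12(4).

Carlson, A., Betteridge, J., Wang, R., Hruschka, E. and Mitchell, T. (2010). Coupled semi-supervised learning for information extraction. *WSDM*.

Chang, M.-W., Ratinov, L. and Roth, D. (2007). Guiding semi-supervision with constraint-driven learning. *ACL*.

Chen, H. and Valeriote, M. (2019). Learnability of solutions to conjunctive queries. *J. Mach. Learn. Res.* 20.

Dalmau, V. (1999). A dichotomy theorem for learning quantified Boolean formulas. *Machine Learning* 35.

Decatur, S., Goldreich, O. and Ron, D. (1999). Computational sample complexity. *SIAM J. Comput.* 29.

Dinur, I., Guruswami, V., Khot, S. and Regev, O. (2005). A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.* 34.

Dughmi, S. and Pour, A. F. (2026). Relatively smart: a new approach for instance-optimal learning. arXiv:2603.01346.

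Geiger, D. (1968). Closed systems of functions and predicates. *Pacific J. Math.* 27.

Håstad, J., Impagliazzo, R., Levin, L. and Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM J. Comput.* 28.

Larose, B. and Tesson, P. (2009). Universal algebra and hardness results for constraint satisfaction problems. *Theoret. Comput. Sci.* 410.

Paradise, O. (2021). Smooth and strong PCPs. *Comput. Complexity* 30.

Post, E. (1941). *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press.

Schaefer, T. (1978). The complexity of satisfiability problems. *STOC*.

Servedio, R. (2000). Computational sample complexity and attribute-efficient learning. *J. Comput. System Sci.* 60.

Valiant, L. and Vazirani, V. (1986). NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47.

Xu, J., Zhang, Z., Friedman, T., Liang, Y. and Van den Broeck, G. (2018). A semantic loss function for deep learning with symbolic knowledge. *ICML*.

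Yarowsky, D. (1995). Unsupervised word sense disambiguation rivaling supervised methods. *ACL*.
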